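# Sum-of-Squares Lower Bounds for Sparse and Boolean Vectors in Random Subspaces at the $\sqrt n$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, the largest dimension $d$ at which constant-degree sum-of-squares (SoS) can certify that a random subspace of $\mathbb R^n$ contains no nearly sparse vector. Certificates are known for $d\le\sqrt n$. We prove that they do not exist for $d\ge C\sqrt n\log^{5/2}n$, and that degree $n^{\Omega(\epsilon)}$ is insufficient for $d\ge n^{1/2+\epsilon}$. The same lower bounds hold for Boolean vectors. This proves the planted Boolean vector conjecture of Ghosh, Jeronimo, Jones, Potechin and Rajendran up to an exponentially small loss in the objective value. Their polynomial-degree lower bound needed $d\ge n^{2/3+\epsilon}$. Both results follow from a positivity theorem for non-Gaussian component analysis, whose proof uses no graph matrices. An important application is to the sparse singular value certificates that underlie robust covariance estimation.

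## 1 Introduction

Finding a sparse vector in a subspace, or proving that there is none, is a basic step in many learning algorithms. Examples include dictionary learning, sparse PCA, and covariance estimation with outliers [2, 3]. A random subspace of $\mathbb R^n$ contains no nearly sparse vector even when its dimension $d$ is $n/2$. However, the known polynomial-time certificates of this fact stop at $d\approx\sqrt n$ [1, 3].

These certificates are sum-of-squares (SoS) proofs, so it is natural to ask whether SoS proofs of higher degree can do much better. Lower bounds for low-degree polynomial tests suggest that they cannot [5, 6], but such bounds are not known to imply bounds for SoS. This work proves the SoS lower bound unconditionally, for degrees that grow polynomially with $n$.

*Notation.* We use $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For a random matrix, $\|Z\|_{L^p}:=(\mathbb E\|Z\|^p)^{1/p}$. The standard Gaussian measure is $\gamma$, and $h_j$ are its orthonormal Hermite polynomials. $\mathbb E_v$ is the average over the unit sphere of $\mathbb R^d$. The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the integer $k$ of Assumption 2.1.

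*Problem Setting.* Let $G\in\mathbb R^{n\times d}$ have independent standard Gaussian entries and rows $g_1,\dots,g_n$. Its column span $V$ is a uniformly random subspace. Let $\Pi$ be the orthogonal projector onto $V$. The goal is to certify that no vector $Gv$ with $\|v\|=1$ is close to having at most $\eta n$ nonzero entries. In the Boolean version, the goal is to certify that $V$ is far from $\{\pm1\}^n$.

*The SoS relaxation.* A *pseudo-expectation of degree $2t$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2t$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ for $\deg f\le t$. It satisfies a constraint $q=0$ if $\tilde{\mathbb E}[qf]=0$, and a constraint $q\ge0$ if $\tilde{\mathbb E}[qf^2]\ge0$, whenever these products have degree at most $2t$. It then obeys every inequality that has a degree-$2t$ SoS proof from the constraints. A lower bound is therefore proved by constructing a pseudo-expectation.

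*Related Work.* To our knowledge, the closest SoS lower bounds are [7] and [8]. The first reaches polynomial degree but needs $d\ge n^{2/3+\epsilon}$. The second reaches $d\ge n^{1/2+\epsilon}$, for constraints on empirical moments, but only at degree $(\log d)^{1/2-o(1)}$. Sec. 3 gives a detailed comparison.

*Contributions.* We show that SoS of degree $c(d^2/n)^{1/10}/\sqrt{\log n}$ cannot rule out Boolean vectors near $V$. The same holds for $\eta n$-sparse vectors for any fixed $\eta$, with $c$ depending on $\eta$. Our main result (Theorem 2.5) is more general. For a symmetric, compactly supported law that matches the first $k-1$ Gaussian moments, it constructs a pseudo-expectation of degree $2t$ with up to $d^{k/2}/\mathrm{poly}(t,\log d)$ samples.

*Paper Organization.* Sec. 2 states the results and outlines the proof. Sec. 3 compares them with earlier work, Sec. 4 gives applications, and Sec. 5 concludes. Complete proofs are in Appendices A–D.

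## 2 Main Results

We first define the functional that we analyze. We then state the sparse and Boolean cases, followed by the general theorem that implies them.

### 2.1 Basic assumptions

**Assumption 2.1.** The integer $k\ge4$ is even. The probability measure $\nu$ is symmetric, is supported in $[-a,a]$, and has a bounded density. Its moments of order less than $k$ equal those of $\gamma$.

This forces $a\ge1$. None of our results depends on the size of the density bound.

**Definition 2.2.** Let $\varphi:=d\nu/d\gamma-1$, $\varphi_i(v):=\varphi(\langle g_i,v\rangle)$, and $\nu_\theta:=(1-\theta)\gamma+\theta\nu$. Given an integer $t\ge1$ and $\sigma\in(0,1/2]$, let $D:=\lceil24\,t\log(d/\sigma)\rceil$ and
$$\Lambda(f):=\sum_{A\subseteq[n],\ |A|\le D}(1-\sigma)^{|A|}\ \mathbb E_v\Big[f(v)\prod_{i\in A}\varphi_i(v)\Big].$$

This is the pseudo-calibration [9] of the model in which the entries of $Gv$ have law $\nu_{1-\sigma}$. It is truncated by the number of samples involved, as in [13].

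### 2.2 Result for sparse vectors

**Corollary 2.3 (sparse vectors).** Let $d\le n/2$, $\eta\in(0,1]$ and $t\ge2$ satisfy
$$n\le \frac{c\,\eta^4d^2}{t^{10}\log^5n}.\tag{1}$$
With probability $1-o(1)$, there is a pseudo-expectation of degree $2t$ in the variables $(b,v)\in\mathbb R^n\times\mathbb R^d$ that satisfies
$$b_i^3=b_i\ \text{ for all } i,\qquad \sum_ib_i^2\le\eta n,\qquad\|v\|^2=1,$$
and has $\tilde{\mathbb E}\,\|b-\tfrac{\sqrt\eta}{3}Gv\|^2\le n^{-t}$.

*Proof Outline.* Apply Theorem 2.5 with $\nu$ very close to a three-point law. The entries of $\frac{\sqrt\eta}3Gv$ then satisfy the constraints up to a tiny error. Mixing with a small multiple of a true distribution removes this error. See Appendix D. ∎

The smallest singular value satisfies $s_{\min}(G)\ge c\sqrt n$ with probability $1-o(1)$. Thus $\tilde{\mathbb E}\|b\|^2\ge c\eta n$, while $\tilde{\mathbb E}\operatorname{dist}(b,V)^2\le n^{-t}$. So SoS cannot exclude a sparse vector that is exponentially close to $V$.

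*Dimension threshold.* Fix a small $\eta$. Constant-degree SoS excludes such a vector when $d\le\sqrt n$ [1]. Corollary 2.3 shows that it fails when $d\ge C_{\eta,t}\sqrt n\log^{5/2}n$.

### 2.3 Result for Boolean vectors

**Corollary 2.4 (Boolean vectors).** Let $d\le n/2$ and $t\ge2$ satisfy (1) with $\eta=1$. With probability $1-o(1)$, there is a pseudo-expectation of degree $2t$ that satisfies $b_i^2=1$ for all $i$ and $\|v\|^2=1$, and has $\tilde{\mathbb E}\|b-Gv\|^2\le n^{-t}$. In particular,
$$\tilde{\mathbb E}\,b^\top\Pi b\ge n-n^{-t}.$$

The proof is also in Appendix D. For $d\ge n^{1/2+\epsilon}$, one can take $t=\lfloor c\,n^{\epsilon/5}/\sqrt{\log n}\rfloor$.

### 2.4 The general result

**Theorem 2.5.** Suppose that Assumption 2.1 holds and that
$$d\le n\le c\,D\Big(\frac{d}{a^4D^3}\Big)^{k/2}.\tag{2}$$
There is an event $\mathcal E$ of probability at least $1-CD^{-k}$ with the following properties.

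1. On $\mathcal E$, the functional $\tilde{\mathbb E}:=\Lambda/\Lambda(1)$ is a pseudo-expectation of degree $2t$ that satisfies $\|v\|^2=1$.
2. For every fixed polynomial $u$ on $\mathbb R^n$ of degree at most $t$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\tilde{\mathbb E}\,u(Gv)^2\big]\le2\int u^2\,d\nu_{1-\sigma}^{\otimes n}+\sigma\int u^2\,d\gamma^{\otimes n}.$$

*Proof Outline.* Replace $1-\sigma$ in Definition 2.2 by a parameter $\theta$. The moment matrix is the identity at $\theta=0$, so it suffices to show that it is invertible for every $\theta\le1-\sigma$.

With at most $D$ samples there is no truncation. The moment matrix then comes from a true measure and has an inverse. We extend this inverse to $n$ samples by inclusion–exclusion. The mean squared error of the extension is a polynomial in $n$ that vanishes at $0,1,\dots,D$. We need its $j$-th finite difference to have size about $d^{-jk/2}$.

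We first obtain this order of decay as $d\to\infty$, with no control of constants and with $\theta$ a formal variable. Adding one sample at a time gives a closed recursion for the diagonal blocks of a triangular factorization, and a martingale inequality bounds these blocks (Appendix B).

Each finite difference involves at most $4D$ samples. For this reason it is very close to a polynomial in $1/d$ whose coefficients are rational in $\theta$. The order of decay forces the lowest coefficients to vanish for every $\theta$. Classical inequalities for polynomials then supply the constants (Appendix C). ∎

## 3 Discussion of Related Work

*Discussion of [7].* Ghosh et al. construct a pseudo-expectation of degree $n^{\Omega(\epsilon)}$ on the hypercube with $\tilde{\mathbb E}\,b^\top\Pi b=n$ when $d\ge n^{2/3+\epsilon}$. They conjecture that $d\ge n^{1/2+\epsilon}$ suffices. Corollary 2.4 has the conjectured dimension and degree. Its value is at least $n-n^{-t}$, and we do not prove that the value $n$ is attained exactly. Their planted affine planes problem also makes $v$ Boolean, whereas our $v$ lies on the sphere.

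*Comparing Theorem 2.5 with the result of [8].* Diakonikolas, Karmalkar, Pang and Potechin treat non-Gaussian component analysis with $n\le d^{(1-\epsilon)k/2}$ samples, at degree $(\log d)^{1/2-o(1)}$. At that sample size we reach degree $d^{\Omega(\epsilon)}$. At constant degree we replace the loss $d^{\epsilon k/2}$ by a power of $\log d$. Their theorem also covers asymmetric and unbounded laws, which ours does not.

*Discussion of [3, 4].* These works give upper bounds. Diakonikolas, Hopkins, Pensia and Tiegel give SoS certificates when $n\ge\eta^2d^{2+\epsilon}$, up to logarithms. Guruswami, Hsieh and Raghavendra certify constant spread in time $\exp(\tilde O(d^2/n))$. Condition (1) has the same critical ratio $d^2/n$, with larger powers of $t$ and $1/\eta$.

*Discussion of [5, 6].* These works prove lower bounds for low-degree tests at the $\sqrt n$ threshold. Lemma A.1 is a calculation of the same kind. It controls the size of $\Lambda$ but not its positivity. Lattice algorithms can recover exactly discrete planted vectors far beyond this threshold [17], so our bounds should be read as statements about SoS.

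*Earlier techniques.* Factoring a pseudo-moment matrix as $LQL^\top$ goes back to [9], where the factors are described by graphs. We use the exact factorization and its three-term recurrence, which are standard for multivariate orthogonal polynomials [12]. Our use of Markov's inequality for polynomials in $1/d$ follows the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [11].

## 4 Application to robust estimation and related problems

### 4.1 Sparse singular values and robust covariance estimation

The robust covariance estimators of [3] rely on SoS upper bounds for
$$\max_{|S|\le\eta n}\Big\|\sum_{i\in S}g_ig_i^\top\Big\|.$$
The true value is $O(d+\eta n\log(e/\eta))$. The trivial bound is $\|G\|^2$.

**Corollary 4.1.** Under the assumptions of Corollary 2.3, with probability $1-o(1)$, some pseudo-expectation of degree $2t$ satisfies $w_i^2=w_i$, $\sum_iw_i\le\eta n$ and $\|v\|^2=1$, and has
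$$\tilde{\mathbb E}\sum_iw_i\langle g_i,v\rangle^2\ge s_{\min}(G)^2-1.$$

*Proof.* Apply Corollary 2.3 with $2t$ in place of $t$, adjusting $c$. Set $w_i=b_i^2$ and $y=\frac{\sqrt\eta}3Gv$. Since $(1-w_i)b_i=0$,
$$\tilde{\mathbb E}(1-w_i)y_i^2=\tilde{\mathbb E}(1-w_i)(y_i-b_i)^2\le\tilde{\mathbb E}(y_i-b_i)^2.$$
Sum over $i$ and use $\tilde{\mathbb E}\|Gv\|^2\ge s_{\min}(G)^2$. ∎

For $d=o(n)$, this value is $(1-o(1))\|G\|^2$. So, at a fixed contamination rate and with $n=d^{2-\epsilon}$ samples for $0<\epsilon<1$, SoS of degree $d^{\Omega(\epsilon)}$ certifies essentially nothing beyond the trivial bound.

### 4.2 Clustering with unknown covariance

Davis, Díaz and Wang [10] reduce the clustering of two Gaussians with unknown covariance to maximizing $b^\top\Pi b$ over the hypercube. Their SoS evidence for a computational gap covers $n\le d^{3/2-\epsilon}$. By Corollary 2.4, SoS cannot rule out an almost perfect clustering of pure Gaussian noise for any $2d\le n\le d^2/\mathrm{poly}(t,\log d)$.

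### 4.3 Non-Gaussian component analysis

**Corollary 4.2.** Suppose that Assumption 2.1 holds and that $d\le n\le c\,(d/a^4)^{k/2}/(t\log d)^{3k/2-1}$. With probability $1-o(1)$, some pseudo-expectation of degree $2t$ on the sphere has
$$\tilde{\mathbb E}\Big(\frac1n\sum_ih_j(\langle g_i,v\rangle)-\int h_j\,d\nu\Big)^2\le\frac{(3a)^{2j}\log n}{n}\qquad\text{for all }1\le j\le t.$$

*Proof.* Take $\sigma=1/n$ in Theorem 2.5. The Hermite recurrence gives $|h_j(x)|\le(1+|x|)^j$. Hence part 2 bounds the expectation of the left side on $\mathcal E$ by $6(2a)^{2j}/n$. Apply Markov's inequality and sum over $j$. ∎

## 5 Conclusions and Future Work

We showed that $\sqrt n$ is the threshold, up to logarithms, for constant-degree SoS certificates that a random subspace is spread. A polynomial increase in the dimension requires polynomial degree.

Three questions remain. The first is whether $t^{10}$ in (1) can be replaced by $t$, which would match the running time in [4]. The second is whether $\eta^4$ can be replaced by $\eta^2$, which would match [3] for vanishing $\eta$. The third is whether the error $n^{-t}$ can be removed.

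## Appendix A: Proof of Main Result

We use two standard Gaussian facts.

- *Hypercontractivity* [18]. A polynomial $u$ of degree $t$ satisfies $\|u\|_{L^p}\le(p-1)^{t/2}\|u\|_{L^2}$ for $p\ge2$.
- *Covariance concentration* [15]. Let $G_B$ consist of the rows indexed by a set $B$ of size $m$. With probability at least $1-2e^{-s}$,
$$\|G_BG_B^\top/d-I\|\le C\big(\sqrt{(m+s)/d}+(m+s)/d\big).\tag{3}$$

Put $x=d/(a^4D^3)$. By (2), $x^{k/2}\ge d/(cD)\ge x/c$, so $x$ is large. Then $D\le d^{1/3}$ and $x^{k/2}\ge d^{2/3}/c$. Hence $n\le d^{k/2}$ and, for any desired $C$, a small enough $c$ gives
$$d\ge Ca^4D^3\log d.\tag{4}$$

### A.1 Moment matrices

Let $\mathcal P_t$ be the space of polynomial functions of degree at most $t$ on the sphere, with inner product $\mathbb E_v[pq]$. Its dimension is $N\le(d+1)^t$. By rotation invariance, its reproducing kernel satisfies $|R(v,v')|\le R(v,v)=N$.

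For a function $f$, let $[f]_t$ be the operator on $\mathcal P_t$ defined by $\langle p,[f]_tq\rangle=\mathbb E_v[fpq]$. For $0\le\theta\le1-\sigma$, let
$$M_B:=\Big[\prod_{i\in B}(1+\theta\varphi_i)\Big]_t,\qquad W_B:=M_B^{-1}.$$
The inverse exists because $\varphi\ge-1$. For any family $(F_B)$ indexed by sets of samples, define
$$\Delta_AF:=\sum_{B\subseteq A}(-1)^{|A\setminus B|}F_B,\qquad F^{\le D}_S:=\sum_{A\subseteq S,\ |A|\le D}\Delta_AF.$$
Then $F_S^{\le D}=F_S$ for $|S|\le D$. Also,
$$M^{\le D}_{[n]}=\sum_{j=0}^D\theta^jM^{(j)},\qquad M^{(j)}:=\sum_{A\subseteq[n],\ |A|=j}\Big[\prod_{i\in A}\varphi_i\Big]_t.$$
At $\theta=1-\sigma$, this is the matrix of the quadratic form $p\mapsto\Lambda(p^2)$.

Write $\varphi=\sum_j\hat\varphi_jh_j$. Only even $j\ge k$ occur, and $|\hat\varphi_j|=|\int h_j\,d\nu|\le(2a)^j$. For unit vectors with $\rho=\langle v,v'\rangle$,
$$\mathbb E\,\varphi_i(v)=0,\qquad\mathbb E\,\varphi_i(v)\varphi_i(v')=\kappa(\rho):=\sum_j\hat\varphi_j^2\rho^j\ge0.\tag{5}$$

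**Lemma A.1.** For independent uniform $v,v'$ and $1\le j\le D$, we have $\binom nj\mathbb E\,\kappa(\rho)^j\le D^{-kj}$.

*Proof.* We claim that
$$\kappa(\rho)\le(8a^2|\rho|)^k(1-\rho^2)^{-1/2}e^{a^2|\rho|}.$$
For $8a^2|\rho|\le1$, sum the series. Otherwise, use that $1+\kappa(\rho)$ is the $\nu\otimes\nu$ average of Mehler's kernel
$$(1-\rho^2)^{-1/2}\exp\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)},$$
whose exponent is at most $a^2|\rho|$.

The density of $\rho$ is at most $\sqrt d\,(1-\rho^2)^{(d-3)/2}$. By (4), $j+3\le d/2$ and $a^2j|\rho|\le d\rho^2/8+2$. Therefore
$$\mathbb E\kappa^j\le e^2\sqrt d\int(8a^2|\rho|)^{jk}e^{-d\rho^2/8}\,d\rho\le(Ca^4j/d)^{jk/2}.$$
Multiply by $(en/j)^j$ and use (2). ∎

By (5), products over distinct sets $A$ are uncorrelated. Thus
$$\mathbb E\Lambda(1)=1,\qquad\operatorname{Var}\Lambda(1)\le2D^{-k},\qquad\mathbb E\|M^{(j)}\|_F^2=\binom nj\mathbb E[R^2\kappa^j]\le N^2D^{-kj}.\tag{6}$$

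### A.2 An approximate inverse

Let $r_0:=c_0/(a^2D)$ and $K:=\lceil C_0a^4D^3\rceil$. The small constant $c_0$, and then the large constant $C_0$, are fixed in Appendix C. Let $\chi_B$ be the indicator of $\|G_BG_B^\top/d-I\|\le r_0$, with $\chi_\emptyset=1$. Define
$$\bar M_B:=\chi_BM_B,\qquad\bar W_B:=\chi_BW_B,\qquad H_S:=\bar M_S^{\le D}\bar W_S^{\le D}-\chi_S^{\le D}I.$$
Then $H_S=0$ for $|S|\le D$.

Let $F$ denote either $\bar W^{\le D}$ or $H$, and put $\psi(m):=\mathbb E\|F_{[m]}\|_F^2$. Expanding the square gives terms that each involve at most $4D$ samples. Since the samples are exchangeable, $\psi$ is a polynomial in $m$ of degree at most $4D$. So
$$\psi(n)=\sum_{j=0}^{4D}\binom nj\nabla^j\psi,\qquad\nabla^j\psi:=\sum_{m=0}^j(-1)^{j-m}\binom jm\psi(m).\tag{7}$$

The following key estimate is proved in Appendices B and C.

**Lemma A.2.** Let $D\ge t\log(2a/\sigma)$ be an integer, and let $d\ge K$, $\theta\in[0,1-\sigma]$ and $j\le4D$. Then
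$$|\nabla^j\psi|\le e^{CD}d^{Ct}(K/d)^{jk/2}.$$

Set $n_0:=D(d/K)^{k/2}$. By (2), $n/n_0$ is at most a constant that we may take as small as we wish. We have $d^t\le e^D$ and $\binom nj(K/d)^{jk/2}\le e^D(n/n_0)^j$. For $F=H$, the terms of (7) with $j\le D$ vanish. Hence, for each $\theta\in[0,1-\sigma]$,
$$\mathbb E\|\bar W^{\le D}_{[n]}\|_F^2\le e^{C_1D},\qquad\mathbb E\|H_{[n]}\|_F^2\le e^{C_1D}(n/n_0)^D,\tag{8}$$
where $C_1\ge1$ does not depend on the constant in (2).

### A.3 Proof of Theorem 2.5

*Positivity.* Abbreviate $M(\theta)=M^{\le D}_{[n]}$, $W(\theta)=\bar W^{\le D}_{[n]}$ and $H(\theta)=H_{[n]}$. Let $U:=4e^{(C_1+1)D}$ and $J:=\lceil4U^3\rceil$. Choose $J$ grid points in $[0,1-\sigma]$ such that every point of the interval is within $1/J$ of one of them. Each of the following events fails with probability at most $e^{-D}/4$.

- We have $\chi_B=1$ for all $|B|\le D$. This follows from (3), (4) and a union bound.
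- The map $\theta\mapsto M(\theta)$ is $U$-Lipschitz. Indeed, (6) gives $\mathbb E\sum_jj\|M^{(j)}\|\le N\le e^D$.
- At all grid points, $\|W(\theta)\|<J/(2U)$. By (8), this fails with probability at most $4U^2e^{C_1D}/J$.
- At all grid points, $\|H(\theta)\|<1/2$. By (8), this fails with probability at most $4Je^{C_1D}(n/n_0)^D$, and $n/n_0$ is small.

Let $\mathcal E_0$ be their intersection. On it, $I=M(\theta)W(\theta)-H(\theta)$. Suppose that $M(\theta_0)p=0$ for a unit vector $p$, and let $\theta$ be the grid point nearest to $\theta_0$. Then
$$1\le\|M(\theta)p\|\,\|W(\theta)\|+\|H(\theta)\|<\frac UJ\cdot\frac J{2U}+\frac12=1,$$
a contradiction. So the symmetric matrix $M(\theta)$ is never singular. Since $M(0)=I$, it follows that $M(1-\sigma)$ is positive definite.

Let $\mathcal E:=\mathcal E_0\cap\{\Lambda(1)\ge1/2\}$. By (6), it fails with probability at most $e^{-D}+8D^{-k}$. This proves part 1.

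*Calibration.* Each monomial of $u^2$ involves at most $2t\le D$ coordinates. For fixed $v$, the vector $Gv$ has law $\gamma^{\otimes n}$. Hence
$$\mathbb E\,\Lambda(u(Gv)^2)=\int u^2\,d\nu_{1-\sigma}^{\otimes n}.$$
Also, $|\Lambda(u(Gv)^2)|\le\|M(1-\sigma)\|\,\mathbb E_vu(Gv)^2$. Hölder's inequality with exponents $4,2,4$, together with (6) and hypercontractivity, gives
$$\mathbb E\big[\mathbf 1_{\mathcal E_0^c}|\Lambda(u(Gv)^2)|\big]\le e^{-D/4}\cdot2N\cdot7^t\int u^2\,d\gamma^{\otimes n}\le\frac\sigma2\int u^2\,d\gamma^{\otimes n}.$$
Finally, $\mathbf 1_{\mathcal E}\tilde{\mathbb E}\,u(Gv)^2\le2\cdot\mathbf 1_{\mathcal E_0}\Lambda(u(Gv)^2)$. This proves part 2. ∎

## Appendix B: Proof of the Bounds on Taylor Coefficients

In this appendix $d\to\infty$. Implicit constants may depend on everything except $d$ and the number of samples.

**Lemma B.1.** Fix $\nu,t,D$ and an integer $r\ge0$. Uniformly over $m\le d^{k/2}$, the coefficients of $\theta^r$ in $M^{\le D}_{[m]}$ and $W^{\le D}_{[m]}$ have $L^4$ norm $O(d^{kt+1})$.

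What matters is that the exponent does not depend on $r$ or $D$.

*Proof.* Write $Z\prec y$ if $\|Z\|_{L^p}=O(d^\epsilon y)$ for all fixed $p$ and $\epsilon>0$, uniformly over sample counts up to $d^{k/2}$. Such bounds can be added and multiplied. In Steps 1–4 we replace $\varphi$ by the polynomial $\varphi^\circ:=\sum_{j\le J}\hat\varphi_jh_j$, for an arbitrary fixed $J$.

*Step 1: a closed recursion.* Let $\mathcal H_l$ be the spherical harmonics of degree $l$. For a polynomial $f$, let $[f]$ be multiplication by $f$ on $\bigoplus_{l\ge0}\mathcal H_l$. It is a banded block matrix, and $[f]_t$ is its leading corner.

For a coordinate $\alpha\in[d]$, we have $[v_\alpha]=S_\alpha+S_\alpha^\top$, where $S_\alpha$ raises the degree by one. On $\mathcal H_l$,
$$\sum_\alpha S_\alpha S_\alpha^\top=\frac l{d+2l-2}\,I,\qquad\sum_\alpha S_\alpha^\top S_\alpha\preceq I.\tag{9}$$
The first identity follows from the standard formulas $S_\alpha^\top p=\partial_\alpha p/(d+2l-2)$ and $\mathbb E_v\|\nabla p\|^2=l(d+2l-2)\mathbb E_vp^2$ for homogeneous harmonic $p$. The second follows from $\sum_\alpha v_\alpha^2=1$.

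We work with formal power series in $\theta$ whose coefficients are banded block matrices. Solving order by order, a series with constant term $I$ factors uniquely as unit lower triangular times block diagonal times unit upper triangular. The factorization restricts to every leading corner. By symmetry,
$$\Big[\prod_{s\le i}(1+\theta\varphi_s^\circ)\Big]=L_iQ_iL_i^\top.$$
Since $\varphi^\circ$ is even, blocks between degrees of opposite parity vanish in all these factors.

Fix $i$ and drop it from $L_i,Q_i$. Put $X_\alpha:=L^{-1}[v_\alpha]L$. By triangularity, the strictly upper part of $X_\alpha$ is $S_\alpha^\top$. By parity, its diagonal vanishes. Multiplication operators commute, so $X_\alpha Q=QX_\alpha^\top$. Therefore
$$X_\alpha=S_\alpha^\top+QS_\alpha Q^{-1}.\tag{10}$$

Let $g=g_{i+1}$ and
$$Y:=L^{-1}[\varphi^\circ_{i+1}]L=\varphi^\circ\Big(\sum_\alpha g_\alpha X_\alpha\Big).$$
The next moment matrix is $L(I+\theta Y)QL^\top$. Factor $I+\theta Y=L'Q'U'$. Uniqueness gives $L_{i+1}=LL'$ and $Q_{i+1}=Q'Q$. The blocks of $Q'$ are Schur complements, so
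$$(Q_{i+1}-Q_i)_{ll}=\big[\theta Y_{ll}-\theta^2Y_{l,<l}(I+\theta Y_{<l,<l})^{-1}Y_{<l,l}\big]Q_{ll}.\tag{11}$$
By (10), the right side depends only on $Q$ and $g$.

We show by induction on $r$ that the coefficient of $\theta^r$ in $(Q_i)_{ll}$ is $\prec1$ for every fixed $l$. The case $r=0$ is trivial. Assume the claim for orders below $r$. It then also holds for $Q^{-1}$ at those orders. Only those orders enter the coefficient of $\theta^r$ in (11).

*Step 2: the blocks of $Y$.* Let $\mathbb E_i$ be the expectation given $g_1,\dots,g_i$, and put $\zeta:=(1+\|g\|^2/d)^J$. Let $A$ be a coefficient of $Y_{ll'}$ of order below $r$.

By (9) and Cauchy–Schwarz, each fixed block of $\sum_\alpha g_\alpha S_\alpha$ has norm $O(\|g\|/\sqrt d)$. Hence, by (10) and (5),
$$\|A\|\le\beta\zeta,\qquad\mathbb E_iA=0,\tag{12}$$
where $\beta\prec1$ depends only on $g_1,\dots,g_i$.

For $\boldsymbol\alpha\in[d]^j$, let $A_{\boldsymbol\alpha}$ be the corresponding coefficient of $(X_{\alpha_1}\cdots X_{\alpha_j})_{ll'}$. The matrix $A$ is linear in the function $\varphi^\circ_{i+1}$. Expanding $\rho^j$ in (5) therefore gives
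$$\mathbb E_iAA^\top=\sum_{j=k}^J\hat\varphi_j^2\sum_{\boldsymbol\alpha\in[d]^j}A_{\boldsymbol\alpha}A_{\boldsymbol\alpha}^\top.$$
By (10), $A_{\boldsymbol\alpha}$ is a sum of $O(1)$ words $w_{\boldsymbol\alpha}=R_0Z_{\alpha_1}R_1\cdots Z_{\alpha_j}R_j$. Each $Z$ is a block of $S$ or $S^\top$. Each $R_s$ is $\prec1$ and does not depend on $\boldsymbol\alpha$.

In $\sum_{\boldsymbol\alpha}w_{\boldsymbol\alpha}w_{\boldsymbol\alpha}^\top$, sum over $\alpha_j$ first, then over $\alpha_{j-1}$, and so on. By (9), each $S$ contributes $O(1/d)$ and each $S^\top$ contributes at most $1$. The number of factors $S$ is $(j+l-l')/2$, which is at least $k/2$ when $l\ge l'$. The same argument applies to $A^\top A$, with the roles of $S$ and $S^\top$ exchanged. Thus, for every fixed $s\ge0$,
$$\mathbb E_i[\zeta^sAA^\top]\prec d^{-k/2}\ \text{ if }l\ge l',\qquad\mathbb E_i[\zeta^sA^\top A]\prec d^{-k/2}\ \text{ if }l\le l'.\tag{13}$$
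The weight $\zeta^s$ is allowed because it is bounded on $\{\|g\|^2\le4d\}$. By (12), the complement contributes at most $\beta^2e^{-\Omega(d)}$.

*Step 3: summing the increments.* The coefficient of $\theta^r$ in (11) is a signed sum of $O(1)$ terms of the form $AP$ or $A_1RA_2P$. Here:

- $P$ is a coefficient of $Q_{ll}$, and $A$ is a coefficient of $Y_{ll}$;
- $A_1$ and $A_2$ are coefficients of $Y_{ll'}$ and $Y_{l''l}$, with $l',l''<l$;
- $R$ is a possibly empty product of coefficients of blocks of $Y$.

By (12) and (13), each such term $Z$ satisfies
$$Z\prec1,\qquad\mathbb E_iZZ^\top\prec d^{-k/2},\qquad\mathbb E_iZ^\top Z\prec d^{-k/2}.$$
Terms of the first form have conditional mean zero. Terms of the second form need not be small individually. We bound their mean by the matrix Cauchy–Schwarz inequality, as is done for data-dependent noise in [16]:
$$\|\mathbb E_iA_1RA_2\|^2\le\|\mathbb E_iA_1A_1^\top\|\cdot\big\|\mathbb E_i\big[\|R\|^2A_2^\top A_2\big]\big\|\prec d^{-k}.$$
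There are at most $d^{k/2}$ increments, so their conditional means sum to $\prec1$.

For the centered increments $Z_i$, use the noncommutative Burkholder inequality [14]. With $|||Z|||_p:=(\mathbb E\operatorname{tr}|Z|^p)^{1/p}$ and $p\ge2$, it bounds $|||\sum_iZ_i|||_p$ by $C_p$ times
$$\Big|\Big|\Big|\Big(\sum_i\mathbb E_iZ_iZ_i^\top\Big)^{1/2}\Big|\Big|\Big|_p+\Big|\Big|\Big|\Big(\sum_i\mathbb E_iZ_i^\top Z_i\Big)^{1/2}\Big|\Big|\Big|_p+\Big(\sum_i|||Z_i|||_p^p\Big)^{1/p}.$$
The matrix dimension and the number of terms are polynomial in $d$. Hence this is at most $d^{O(1/p)+o(1)}$. Since $p$ is arbitrary, $\sum_iZ_i\prec1$. This completes the induction.

*Step 4: the triangular factors.* Restrict to $\mathcal P_t$. The coefficients of $L'$ and $L'^{-1}$ are fixed polynomials in the coefficients of the blocks of $Y$, so they are $\prec1$.

Each of $L_m$ and $L_m^{-1}$ is a product of $m$ factors of the form $I$ plus a strictly lower triangular matrix. When the product is expanded, terms with more than $t$ strictly lower factors vanish. So the coefficients of $L_m^{\pm1}$ are $\prec(m+1)^t$. The coefficients of $L_mQ_mL_m^\top$ and of its inverse are therefore $\prec d^{kt}$.

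*Step 5: from $\varphi^\circ$ to $\varphi$.* Define $M^{(s)}$ using $m$ samples. Define $M^{\circ(s)}$ and $\kappa^\circ$ likewise from $\varphi^\circ$. Both matrices have $L^p$ norm $O(Nm^s)$ for every $p$. As in (6),
$$\mathbb E\|M^{(s)}-M^{\circ(s)}\|_F^2\le m^sN^2\,\mathbb E|\kappa^s-(\kappa^\circ)^s|=O(m^sN^2d^{-J/2}),$$
because $|\kappa-\kappa^\circ|=O(|\rho|^J)$.

Interpolate between $L^2$ and $L^{8r}$. By choosing $J$ large, the $L^{4r}$ norm of the difference becomes smaller than any prescribed power of $1/d$, for all $s\le r$. The coefficient of $\theta^r$ in $W_{[m]}$ is a fixed polynomial of degree at most $r$ in $M^{(1)},\dots,M^{(r)}$. By Hölder's inequality and Step 4, the coefficients of $\theta^r$ in $M_{[m]}$ and $W_{[m]}$ have $L^4$ norm $O(d^{kt+1})$.

*Step 6: truncation.* Let $F_S$ be the coefficient of $\theta^r$ in $M_S$ or in $W_S$. It is a sum of terms that each involve at most $r$ samples, so $\Delta_AF=0$ for $|A|>r$. Let $S\subseteq[m]$ contain each index independently with probability $z$. Then
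$$\mathbb E_SF_S=\sum_{j\le r}z^j\sum_{|A|=j}\Delta_AF.$$
This polynomial in $z$ has $L^4$ norm $O(d^{kt+1})$ on $[0,1]$. By Lagrange interpolation, so does each of its coefficients. Sum those with $j\le D$. ∎

## Appendix C: Proof of the Finite-Difference Bound

We prove Lemma A.2. Fix $\nu,t,\sigma,D$, and let $d$ range over all integers at least $K$. Note that $t\le D$. The constants $C,c$ again depend only on $k$. Let $m\le4D$ and $T:=4kD$, and put
$$E:=G_{[m]}G_{[m]}^\top/d-I,\qquad\omega:=1/d,\qquad\epsilon:=\max(\|E\|,\sqrt\omega).$$

*Step 1: reduction to $m$ variables.* Let $x=G_{[m]}v$, and let $v_\perp$ be the component of $v$ orthogonal to $g_1,\dots,g_m$. Then
$$\|v_\perp\|^2=1-\omega\,x^\top(I+E)^{-1}x.$$
The density of $x$ is proportional to $\|v_\perp\|^{d-m-2}$. The direction of $v_\perp$ is uniform and independent of $x$.

Expand polynomials in $v_\perp$ into harmonics. This splits $\mathcal P_t$ into the spaces $\{p(x)Y(v_\perp):\deg p\le t-s\}$. Here $0\le s\le t$, and $Y$ runs over an orthonormal basis of the homogeneous harmonic polynomials of degree $s$ on $\mathbb R^{d-m}$. These spaces are orthogonal under every weight that depends only on $x$. For each $s$, their number is a polynomial in $d$ of degree $s$, and is at most $d^s$.

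Fix $s$, and write $p$ in the Hermite basis. On such a space, $M_B$ acts as $\Gamma_\emptyset^{-1}\Gamma_B$ for every $B\subseteq[m]$, where
$$\Gamma_B(p,q):=\int pq\,\pi\,d\mu_B,\qquad\mu_B:=\nu_\theta^{\otimes B}\otimes\gamma^{\otimes[m]\setminus B},$$
$$\pi(x):=e^{\|x\|^2/2}\big(1-\omega\,x^\top(I+E)^{-1}x\big)_+^{\frac1{2\omega}+s-\frac{m+2}2}.$$
All normalizing constants cancel in $\Gamma_\emptyset^{-1}\Gamma_B$. These matrices have size at most $\binom{m+t}t\le2^{5D}$.

Let $\Gamma_B^0$ be the matrix obtained with $\pi=1$. We claim that
$$e^{-CD}I\preceq\Gamma_B^0\preceq e^{CD}I.\tag{14}$$
Each Hermite basis element has $L^2(\mu_B)$ norm at most $(2a)^t$, which bounds the trace. For the lower bound, use $\nu_\theta\ge\sigma\gamma$. Each product orthonormal polynomial for $\mu_B$ has at most $t$ nonconstant factors, so its Gaussian norm is at most $\sigma^{-t/2}$. This bounds the trace of the inverse.

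*Step 2: expansion of the weight.* Put $\tau(x):=\|x\|^2+D$. In $\pi$, replace $(E,\omega)$ by $(zE,z^2\omega)$ for complex $z$. Expanding the inverse and the logarithm shows that, for $|z|\epsilon\tau\le c$, the function $\log\pi$ is analytic in $z$ and
$$|\log\pi|\le C\big(|z|\epsilon\tau+|z|^2\epsilon^2\tau^2\big)\le1.$$
Let $\pi_l$ be the coefficient of $z^l$ in $\pi$. It is a polynomial in $x,E,\omega$. It is homogeneous of degree $l$ when $E$ has weight one and $\omega$ has weight two. We have $\pi_0=1$, and Cauchy's estimate gives $|\pi_l|\le(C\epsilon\tau)^l$.

Suppose that $\epsilon\le r_0$. Then $(m+2)\omega\le\epsilon$, and the inequality $1-y\le e^{-y}$ gives $\pi\le e^{\epsilon\tau}$. Hence $\pi_*:=\pi-\sum_{l<T}\pi_l$ satisfies
$$|\pi_*|\le(C\epsilon\tau)^Te^{\epsilon\tau}\qquad\text{for all }x.$$
For $\epsilon\tau\le c/2$ this is Cauchy's estimate. Otherwise it follows by bounding each term separately.

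Now let $\int p^2d\mu_B=1$ and $\deg p\le t$. The measure $\mu_B$ is a mixture of products of copies of $\nu$ and $\gamma$. In each product, condition on the $\nu$-coordinates, which contribute at most $a^2m$ to $\|x\|^2$. In the Gaussian coordinates $y$, Cauchy–Schwarz and hypercontractivity give
$$\mathbb E[p^2e^{\|y\|^2/8}]\le3^t2^{m/4}\,\mathbb Ep^2.$$
Thus $\int e^{\tau/8}p^2d\mu_B\le e^{Ca^2D}$. Under the probability measure $p^2d\mu_B$, it follows that $\|\tau\|_{L^{2T}}\le Ca^2D$. By Jensen's inequality, the mean of $e^{2\epsilon\tau}$ is at most $C$ when $\epsilon\le r_0$.

Let $\Gamma_B^l$ and $\Gamma_B^*$ be the matrices with weights $\pi_l$ and $\pi_*$. Write $\|A\|_B:=\|(\Gamma_B^0)^{-1/2}A(\Gamma_B^0)^{-1/2}\|$. We have shown that
$$\|\Gamma_B^l\|_B\le(Ca^2D\epsilon)^l\quad(l<T),\qquad\|\Gamma_B^*\|_B\le(Ca^2D\epsilon)^T\quad(\text{if }\epsilon\le r_0).$$

Define $\Gamma_B(z):=\sum_{l<T}z^l\Gamma_B^l+z^T\Gamma_B^*$, omitting the last term when $\epsilon>r_0$. Choose $c_0$ so small that $\|\Gamma_B(z)-\Gamma_B^0\|_B\le1/2$ for $|z|\le2r_0/\epsilon$. By (14),
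$$\|\Gamma_B(z)^{\pm1}\|\le e^{CD}\qquad\text{for }|z|\le2r_0/\epsilon.\tag{15}$$
When $\epsilon\le r_0$, we have $\Gamma_B(1)=\Gamma_B$.

Choose $C_0$ so that $K^{-1/2}\le r_0$ and $K\ge2(T+t)^2$. Applying (15) with $B$ itself as the set of samples shows that, always,
$$\|\bar M_B\|,\ \|\bar W_B\|\le e^{CD}.\tag{16}$$

*Step 3: approximation by a polynomial in $1/d$.* Let $\Phi$ be the squared Frobenius norm of $F_{[m]}$ on one of the spaces of Step 1. In coordinates,
$$\Phi=\operatorname{tr}\big(\Gamma_\emptyset^{-1}F_{[m]}^\top\Gamma_\emptyset F_{[m]}\big).$$
Each inclusion–exclusion sum has at most $3^m$ terms, so (16) gives $\Phi\le e^{CD}$.

Define $\Phi(z)$ by setting every $\chi_B$ to one and replacing every $\Gamma_B$ by $\Gamma_B(z)$. By (15), it is analytic and bounded by $e^{CD}$ for $|z|\le2r_0/\epsilon$. If $\epsilon\le r_0$, then $\Phi(1)=\Phi$. Its Taylor coefficients $\Phi_l$ therefore satisfy
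$$\Big|\Phi-\sum_{l<T}\Phi_l\Big|\le e^{CD}(\epsilon/r_0)^T.$$
For $\epsilon\le r_0$, this is the bound on the tail of the Taylor series. For $\epsilon>r_0$, bound each term separately.

For $l<T$, the coefficient $\Phi_l$ is a polynomial in $(E,\omega)$ of weighted degree $l$. Its coefficients are rational functions of $\theta$ with no pole in $[0,1)$, because only the matrices $\Gamma_B^0$ are inverted.

The matrix $E$ is an average of $d$ independent copies of a fixed random matrix. So the expectation of a monomial of degree $e$ in its entries is a polynomial in $1/d$ of degree at most $e$. Moreover, (3) gives $\mathbb E\epsilon^T\le(CD/d)^{T/2}$.

Take expectations, sum over the spaces of Step 1, and form the finite difference in (7). We obtain
$$\big|d^{-t}\nabla^j\psi-P(1/d;\theta)\big|\le e^{CD}(K/d)^{2kD},\qquad|P(1/d;\theta)|\le e^{CD},\tag{17}$$
for all $d\ge K$ and $\theta\in[0,1-\sigma]$. Here $P(\omega;\theta)=\sum_{b\le T+t}p_b(\theta)\omega^b$. Each $p_b$ is a rational function that does not depend on $d$ and has no pole in $[0,1)$.

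*Step 4: the lowest coefficients vanish.* Put $b_j:=jk/2-5kt$. We claim that $p_b\equiv0$ for $b<b_j$. In this step only, $O(\cdot)$ refers to $d\to\infty$ with everything else fixed.

Remove the cutoffs $\chi_B$, and let $\psi_r(m)$ be the coefficient of $\theta^r$ in the resulting function $\psi(m)$. It is a polynomial in $m$ of degree at most $4D$. By Lemma B.1,
$$d^{-t}\psi_r(m)=O(d^{4kt+4})=O(d^{5kt})\qquad\text{for all integers }0\le m\le d^{k/2}.$$
Interpolating at $4D+1$ evenly spread points shows that the coefficient of $m^i$ in $d^{-t}\psi_r$ is $O(d^{5kt-ik/2})$. Only powers $i\ge j$ contribute to $\nabla^j$. Thus $d^{-t}\nabla^j\psi_r=O(d^{-b_j})$ for every $r$.

Since $\varphi$ is bounded, there is a complex disc of values of $\theta$, independent of $d$ and $G$, on which $\|M_B-I\|\le1/2$ for all $|B|\le D$. For $m\le4D$, the function $d^{-t}\psi(m)$ without cutoffs is analytic and $O(1)$ on this disc. By (3), restoring the cutoffs changes it by $e^{-\Omega(d)}$.

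Now set $\theta=d^{-\beta}$ for any fixed $\beta>0$. Taking sufficiently many Taylor terms in $\theta$ gives $d^{-t}\nabla^j\psi=O(d^{-b_j})$. Since $b_j\le2kD$, (17) yields
$$P(1/d;d^{-\beta})=O(d^{-b_j}).$$
Suppose that $b<b_j$ is the smallest index with $p_b\not\equiv0$. Let $r$ be its order of vanishing at zero, and choose $\beta$ with $\beta r<1$. Then $|P(1/d;d^{-\beta})|$ has exact order $d^{-b-\beta r}$. As $b+\beta r<b_j$, this is a contradiction.

*Step 5: the quantitative bound.* Fix $\theta$, and let $q=T+t$. By Markov's inequality for polynomials [19],
$$\max_{[0,1/K]}|P'|\le2q^2K\max_{[0,1/K]}|P|.$$
The points $1/d$ with $d\ge K$ have gaps at most $K^{-2}$, and $K\ge2q^2$. Hence (17) implies $\max_{[0,1/K]}|P|\le e^{CD}$.

A polynomial of degree $q$ that is bounded by one on $[-1,1]$ is bounded by $7^q$ on the complex disc of radius three. This is Bernstein's growth inequality [19]. So $|P|\le e^{CD}$ on the disc $|\omega|\le1/K$. By Step 4 and the maximum principle,
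$$|P(1/d;\theta)|\le e^{CD}(K/d)^{\max(b_j,0)}\le e^{CD}d^{5kt}(K/d)^{jk/2}.$$
Together with (17), this proves Lemma A.2. ∎

## Appendix D: Proof of the Sparse and Boolean Cases

In the sparse case, put $p=\eta/9$ and $q(y)=y^3-y$. In the Boolean case, put $p=1$ and $q(y)=y^2-1$. Let $y:=\sqrt p\,Gv$. Let $\sigma:=n^{-C_2t}$, where the constant $C_2$ is chosen last.

*Approximate constraints.* Let $\xi_0$ equal $\pm1$ with probability $p/2$ each, and zero otherwise. Let $\xi_1$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Take $\nu$ to be the law of
$$\sqrt{(1-\sigma^2)/p}\;\xi_0+\sigma\xi_1.$$
It satisfies Assumption 2.1 with $k=4$ and $a=2/\sqrt p$.

Apply Theorem 2.5 with $2t$ in place of $t$. Then $D=O(t^2\log n)$, so (1) implies (2). Call the resulting pseudo-expectation $\tilde{\mathbb E}_0$, and let $N:=\dim\mathcal P_{2t}$.

The integral of $q(\sqrt p\,x)^2$ is $O(\sigma)$ under $\nu_{1-\sigma}$ and $O(1)$ under $\gamma$. By part 2, Markov's inequality and the standard bound on $\|G\|$, the following hold with probability $1-o(1)$:
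$$\max_i\tilde{\mathbb E}_0\,q(y_i)^2\le n^2\sigma,\qquad\|G\|\le3\sqrt n.$$
In the sparse case, $\eta n-\|y\|^2=v^\top(\eta nI-pG^\top G)v$ is then a sum of squares on the sphere.

*Exact equality constraints.* For a polynomial $f(b,v)$, let $\bar f$ be its remainder modulo all the $q(b_i)$. Define
$$\tilde{\mathbb E}_1f:=\tilde{\mathbb E}_0\,\bar f(y,v).$$
This functional satisfies $q(b_i)=0$ and $\|v\|^2=1$ exactly. We show that it is almost positive.

Let $f=\sum_\alpha b^\alpha f_\alpha(v)$ be reduced and of degree at most $t$, and put $\|f\|^2:=\sum_\alpha\mathbb E_vf_\alpha^2$. The difference $f^2-\overline{f^2}$ is a sum of at most $n^{Ct}$ terms $q(b_i)b^\delta f_\alpha f_\beta$, with $\deg(b^\delta f_\alpha f_\beta)\le2t$.

The squares of an orthonormal basis of $\mathcal P_{2t}$ sum to the constant $N$. So every $u\in\mathcal P_{2t}$ satisfies both $\tilde{\mathbb E}_0u^2\le N\,\mathbb E_vu^2$ and $\max u^2\le N\,\mathbb E_vu^2$. Cauchy–Schwarz for $\tilde{\mathbb E}_0$, together with $|y_i|\le3\sqrt n$, now gives
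$$\big|\tilde{\mathbb E}_1f^2-\tilde{\mathbb E}_0f(y,v)^2\big|\le n^{Ct}\sqrt\sigma\,\|f\|^2.$$
Therefore
$$\tilde{\mathbb E}_1f^2\ge-n^{Ct}\sqrt\sigma\,\|f\|^2.\tag{18}$$
In the sparse case, the same argument gives the same lower bound for $\tilde{\mathbb E}_1[(\eta n-\sum_ib_i^2)f^2]$ when $\deg f\le t-1$.

*Restoring positivity.* Let $\mathbb E_*$ be the true expectation under which $v$ is uniform and $b$ is independent of $v$. In the Boolean case, take $b$ uniform on the hypercube, so that $\mathbb E_*f^2=\|f\|^2$.

In the sparse case, take $b$ uniform over the vectors in $\{0,\pm1\}^n$ with at most $t$ nonzero entries. By (1), $\eta n-\sum_ib_i^2\ge1$ for these vectors. Lagrange interpolation in each coordinate gives
$$|f_\alpha(v)|\le\sum_{b\in\{0,\pm1\}^n:\ \operatorname{supp}b\subseteq\operatorname{supp}\alpha}|f(b,v)|.$$
So, in both cases, $\mathbb E_*f^2\ge n^{-Ct}\|f\|^2$.

Set $\lambda:=n^{C't}\sqrt\sigma$, where $C'$ is large and does not depend on $C_2$. Define
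$$\tilde{\mathbb E}:=(1-\lambda)\tilde{\mathbb E}_1+\lambda\mathbb E_*.$$
By (18), this is a pseudo-expectation of degree $2t$ that satisfies all the required constraints.

*The objective.* In the sparse case, $\|b-y\|^2$ is already reduced, so $\tilde{\mathbb E}_1\|b-y\|^2=0$. In the Boolean case,
$$\tilde{\mathbb E}_1\|b-y\|^2=\sum_i\tilde{\mathbb E}_0(1-y_i^2)\le n^2\sqrt\sigma.$$
Finally, $\mathbb E_*\|b-y\|^2\le16n$. For large enough $C_2$, we get $\lambda<1$ and $\tilde{\mathbb E}\|b-y\|^2\le n^{-t}$.

Since $\|b-y\|^2=\|(I-\Pi)b\|^2+\|\Pi b-y\|^2$, the statements about $\Pi$ and $\operatorname{dist}(b,V)$ follow. ∎
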